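# A Sharp Bound on the Defect of Monotone Correction in Terms of Defective Triples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Monotone correction of $p$ real-valued algorithmic operators is studied on a sample of $q$ precedents with pairwise distinct vectors of estimates. We ask by how much the least number of defective pairs can exceed the inherent defect. This excess is proved to be at most twice the fractional packing number of the defective triples. When the labels are pairwise distinct, it is also at least this number. If $p$ is unrestricted, the factor 2 cannot be lowered, even after packing is replaced by covering. The excess is also at most the number of defective triples. For arbitrary labels, a two-sided estimate with the factor 2 is obtained from obstructions on at most four precedents. A correction satisfying the packing bound for triples is constructed in $O(pq^2)$ operations.

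## 1. INTRODUCTION

Let precedents $(x_k,y_k)$, $k\in\mathbb N=\{1,\dots,q\}$, be given, with labels $y_k$ in a linearly ordered set. Let $B_1,\dots,B_p$ be real-valued algorithmic operators, and put $\mathbf a_k=(B_1(x_k),\dots,B_p(x_k))$. Vectors are compared coordinatewise. Throughout the paper, the vectors $\mathbf a_k$ are assumed to be pairwise distinct.

Following Vorontsov [1], who works within Zhuravlev's algebraic approach [2], we combine the operators by a monotone mapping $f:\mathbb R^p\to\mathbb R$, called a correction. A pair $(j,k)$ is *defective* for $f$ if $y_j<y_k$ and $f(\mathbf a_j)\ge f(\mathbf a_k)$. Let $Q(f)$ count these pairs, and let $Q^*$ be its minimum over all corrections. The pairs of the *inherent defect*

$$\mathbb D=\{(j,k)\mid y_j<y_k,\ \mathbf a_k\le \mathbf a_j\}$$

are defective for every $f$. We call $E=Q^*-|\mathbb D|$ the *excess*.

**Definition 1** (see [1]). A triple $(j,s,k)$ is *defective* if $(j,k)\in\mathbb D$, the vector $\mathbf a_s$ is comparable with neither $\mathbf a_j$ nor $\mathbf a_k$, and $y_j\le y_s\le y_k$. It is *strongly defective* if both inequalities are strict. Its *edges* are $\{j,s\}$ and $\{s,k\}$.

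Denote the sets of defective and strongly defective triples by $\mathbb T$ and $\mathbb T_0$. By [1, Theorem 2], $E=0$ if $\mathbb T$ is empty, and $E>0$ if $\mathbb T_0$ is not. Defective pairs are accordingly divided in [1] into three kinds: elements of $\mathbb D$, edges of defective triples, and the rest. The heuristic proposed there for choosing operators disregards the third kind. This suggests a quantitative question: *do the triples determine the size of the excess, and how many pairs of the third kind can be forced?*

The closest earlier results belong to two groups.

1. *Ranking under order constraints.* For distinct labels, $Q^*$ is the Kendall distance from a ranking to the nearest linear extension of a partial order. Computing it is NP-hard, and it can be approximated within a factor of 2 [3]. Van Zuylen and Williamson [4] obtain this factor for more general weights by rounding the full linear ordering relaxation. Mastrolilli [5] gives an exact covering formulation, whose constraints come from alternating cycles of two and three pairs and involve up to six indices. For two label values, the problem is a scheduling problem, and cycles of two pairs suffice [6, 7].

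2. *Tournaments without constraints.* A theorem of Chudnovsky, Seymour, and Sullivan [8] implies that the minimum size of a feedback arc set is at most twice the least number of arcs meeting all cyclic triangles. It is also at most three times the fractional packing number of these triangles [9]. Moreover, each arc of a minimum feedback arc set lies in a cyclic triangle [10]. The rankings in these results may reverse any arc, so they need not give monotone corrections.

We prove that the triples alone give $E\le2\nu^*$, where $\nu^*$ is their fractional packing number, and that the factor 2 is sharp. Thus, the factor known for the much larger relaxations of the first group is already achieved by obstructions on three indices. For distinct labels, it follows that an optimal correction has no more defective pairs of the third kind than of the second. The proof estimates the rank of a bilinear form on a space of matrices.

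## 2. ARRANGEMENTS AND PACKINGS

Write $u\trianglelefteq v$ if $\mathbf a_u\le\mathbf a_v$, and $u\triangleleft v$ if, in addition, $u\ne v$. Incomparability is written $u\parallel v$. Every partial order on $\mathbb N$ arises in this way: take $p=q$, and let $B_i(x_k)$ be 1 if $i\trianglelefteq k$ and 0 otherwise. A pair $(j,s)$ is *free* if $j\parallel s$ and $y_j<y_s$.

An *arrangement* $\sigma$ is a linear order $<_\sigma$ on $\mathbb N$. A pair $(j,k)$ is a *violation* in $\sigma$ if $j<_\sigma k$ and $k\triangleleft j$. An arrangement without violations is *compatible*. Let $c(\sigma)$ be the number of free pairs $(j,s)$ that are *reversed*, that is, have $s<_\sigma j$.

For compatible $\sigma$, let $f_\sigma(\mathbf a)$ be the largest position in $\sigma$ of an index $k$ with $\mathbf a_k\le\mathbf a$, or 0 if there is no such index.

**Lemma 1.** *For compatible $\sigma$, the mapping $f_\sigma$ is monotone and $Q(f_\sigma)=|\mathbb D|+c(\sigma)$. The minimum of $c(\sigma)$ over compatible arrangements equals $E$.*

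**Proof.** Monotonicity is immediate, and $f_\sigma(\mathbf a_k)$ is the position of $k$. Hence the defective pairs of $f_\sigma$ are the elements of $\mathbb D$ and the reversed free pairs.

Conversely, given a correction $f$, order the indices by $f(\mathbf a_k)$ and resolve ties by a fixed compatible arrangement. The result is compatible, and each of its reversed free pairs is defective for $f$. ∎

**Definition 2.** A *fractional packing* assigns nonnegative weights to the defective triples so that, for each pair of indices, the triples having it as an edge weigh at most 1 in total. The largest total weight is denoted by $\nu^*$, and the largest total weight of an integer packing by $\nu$. The least size of a set of pairs containing an edge of every triple in $\mathbb T$ (respectively, $\mathbb T_0$) is denoted by $\tau$ (respectively, $\tau_0$).

Clearly, $\nu\le\nu^*\le\tau$. For distinct labels, $\mathbb T=\mathbb T_0$ and $\tau=\tau_0$. Even then, $E$ need not equal $\tau$, and pairs of the third kind can be unavoidable.

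**Example 1.** Let $p=2$, $q=8$, and $y_k=k$. Put $\mathbf a_k=(-k,-k-10)$ for $k=1,5,6,7$ and $\mathbf a_k=(-k-10,-k)$ for $k=2,3,4,8$. The compatible arrangements are the shuffles of $7,6,5,1$ and $8,4,3,2$.

Suppose that $i=0,1,2,3,4$ members of the second sequence precede a member of the first. If that member is 5, 6, or 7, it belongs to $3,4,3,2,1$ reversed free pairs, respectively. If it is 1, it belongs to $i$ such pairs. Thus $E=7$, and the only optimal arrangement is $8,4,3,2,7,6,5,1$.

The defective triples are $(1,u,v)$ and $(u,v,8)$, where $u\in\{2,3,4\}$ and $v\in\{5,6,7\}$. The six pairs $\{1,u\}$ and $\{v,8\}$ cover them. The pair $(1,8)$ is not an edge of any triple, but it is defective for every optimal correction. In particular, the theorem of [10] does not extend to monotone correction.

Fix an *initial arrangement* $\sigma_0$, in which labels are nondecreasing and indices with equal labels are ordered compatibly with $\triangleleft$. Its violations are exactly the elements of $\mathbb D$. Let $d(\sigma)$ count the incomparable pairs ordered differently in $\sigma$ and $\sigma_0$. Then $c(\sigma)\le d(\sigma)$. Put

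$$\mathbb T(\sigma)=\{(j,s,k)\mid j<_\sigma s<_\sigma k,\ k\triangleleft j,\ s\parallel j,\ s\parallel k\},$$

so that $\mathbb T(\sigma_0)\subseteq\mathbb T$.

A violation $(j,k)$ is *inner* if every index placed between $j$ and $k$ is incomparable with both.

**Lemma 2.** *Let $(j,k)$ be a violation. If no $s$ between $j$ and $k$ gives a violation $(j,s)$ or $(s,k)$, then $(j,k)$ is inner. Any sequence of interchanges of inner violations that starts at $\sigma_0$ and is continued as long as possible reaches a compatible arrangement in $|\mathbb D|$ steps.*

**Proof.** The hypothesis excludes $s\triangleleft j$ and $k\triangleleft s$. By transitivity, it also excludes $s\triangleleft k$ and $j\triangleleft s$. In particular, a violation whose indices are closest together is inner. Interchanging its indices removes this violation and preserves the order of every other comparable pair. ∎

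## 3. ESTIMATES OF THE EXCESS

We shall construct a quantity that bounds $d(\sigma)$ from above, does not increase under these interchanges, and is initially at most $2\nu^*$.

Let $e_{uv}$ be the real $q\times q$ matrix units, and put

$$R=\operatorname{span}\{e_{uv}\mid u\triangleleft v\},\qquad W=R+\operatorname{span}\{e_{uv}\mid u\parallel v\}.$$

Since $R$ is a nilpotent algebra, $G=I+R$ is a group. Left and right multiplication by $G$ preserve $R$. They also preserve $W$: if $u'\trianglelefteq u$ and $v\trianglelefteq v'$, then $v'\trianglelefteq u'$ would imply $v\trianglelefteq u$. Furthermore, $\operatorname{tr}(XY)=0$ for $X\in W$ and $Y\in R$.

Consequently, both multiplications and the symmetric form $\langle X,Y\rangle=\operatorname{tr}(XY)$ are defined on $V=W/R$. This space has the basis $e_{uv}$, $u\parallel v$. We have $\langle e_{uv},e_{vu}\rangle=1$, and all other products of basis vectors vanish. Cyclicity of the trace gives

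$$\langle X,gYg^{-1}\rangle=\langle g^{-1}X,gY\rangle,\qquad g\in G.\tag{3.1}$$

For subspaces $U,U'\subseteq V$, let $r(U,U')$ be the rank of the form on $U\times U'$. Define

$$S(\sigma)=\operatorname{span}\{e_{uv}\mid u\parallel v,\ u<_\sigma v\},\qquad S=S(\sigma_0),$$

$$\rho(\sigma)=\max_{g\in G}\,r\bigl(S,\ gS(\sigma)g^{-1}\bigr).$$

The choice $g=I$ yields

$$d(\sigma)=r(S,S(\sigma))\le\rho(\sigma).\tag{3.2}$$

The next proof passes to a limit along a one-parameter subgroup, a device familiar from the theory of Schubert varieties.

**Lemma 3.** *If $\sigma'$ is obtained from $\sigma$ by interchanging an inner violation, then $\rho(\sigma')\le\rho(\sigma)$.*

**Proof.** Let $(j,k)$ be the violation, and let $M$ be the set of indices between $j$ and $k$. Put $h_t=I+te_{kj}\in G$, so that $h_t^{-1}=I-te_{kj}$. For $u\parallel v$, the equalities $u=j$ and $v=k$ cannot both hold, and

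$$h_te_{uv}h_t^{-1}=\begin{cases}e_{jv}+te_{kv},&u=j,\\ e_{uk}-te_{uj},&v=k,\\ e_{uv}&\text{otherwise.}\end{cases}$$

Apply this formula to the basis of $S(\sigma)$. If $u=j$ and $v\notin M$, then $v$ comes after $k$. The added vector $e_{kv}$ is then either zero in $V$ or a basis vector of $S(\sigma)$ fixed by the conjugation. The same holds for $e_{uj}$ when $v=k$ and $u\notin M$, since $u$ then comes before $j$.

Therefore, for $t\ne0$, the space $h_tS(\sigma)h_t^{-1}$ has a basis obtained from that of $S(\sigma)$ by replacing $e_{js}$ and $e_{sk}$, for each $s\in M$, with

$$e_{ks}+t^{-1}e_{js},\qquad e_{sj}-t^{-1}e_{sk}.$$

As $t\to\infty$, this basis tends to the standard basis of $S(\sigma')$. A nonzero minor remains nonzero under small perturbations. Hence, for each $g\in G$ and all sufficiently large $t$,

$$r\bigl(S,gS(\sigma')g^{-1}\bigr)\le r\bigl(S,(gh_t)S(\sigma)(gh_t)^{-1}\bigr)\le\rho(\sigma).\qquad ∎$$

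**Lemma 4.** *The inequality $\rho(\sigma_0)\le2\nu^*$ holds.*

**Proof.** Write $<$ for $<_{\sigma_0}$. Let $S^-$ be the span of the vectors $e_{uv}$ with $u\parallel v$ and $v<u$. Then $V=S\oplus S^-$, and the form vanishes on $S\times S$ and on $S^-\times S^-$. Let $\pi$ be the projection onto $S$ along $S^-$.

Fix $h\in G$ and a basis vector $e_{js}\in S$. In $V$,

$$he_{js}=e_{js}+\sum_{u\triangleleft j,\ u\parallel s}h_{uj}e_{us}.$$

Consider the subspace

$$U_{js}=\operatorname{span}\{e_{us}\mid u\trianglelefteq j,\ u\parallel s,\ u<s\}.$$

The mapping $X\mapsto\pi(hX)$ preserves $U_{js}$ and is unitriangular on it. Thus there is $X\in U_{js}$ with $\pi(hX)=e_{js}$. The remaining terms of $hX$ are multiples of vectors $e_{ks}$ with $k\triangleleft j$, $k\parallel s$, and $s<k$. We have therefore found in $hS$ a vector of the form

$$b^h_{js}=e_{js}+\sum_{k:\ (j,s,k)\in\mathbb T(\sigma_0)}\gamma^h_{jsk}\,e_{ks}.\tag{3.3}$$

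The projections of these vectors form a basis of $S$, so the vectors themselves form a basis of $hS$.

Now fix $g\in G$. By (3.1), the number $r(S,gSg^{-1})$ is the rank of the matrix

$$\bigl(\langle b^{g^{-1}}_{js},\,b^{g}_{uv}\rangle\bigr).$$

Only products of a term in $S$ with a term in $S^-$ contribute to its entries. By (3.3), an entry can be nonzero only when $\{j,s\}$ and $\{u,v\}$ are the two edges of a triple in $\mathbb T(\sigma_0)$.

Let this matrix have rank $n$. Expanding a nonzero minor of order $n$, we find $n$ nonzero entries in distinct rows and distinct columns. For each of them, add $1/2$ to the weight of the corresponding triple. Each pair is used at most once as a row and at most once as a column. We obtain a fractional packing of weight $n/2$, whence $n\le2\nu^*$. ∎

**Theorem 1.** *For arbitrary labels, $\tau_0\le E\le2\nu^*$. More precisely, every compatible arrangement $\sigma$ obtained from $\sigma_0$ by interchanges of inner violations satisfies $c(\sigma)\le2\nu^*$. If the labels are pairwise distinct, then*

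$$\nu^*\le\tau\le E\le2\nu^*.\tag{3.4}$$

**Proof.** Let $(j,s,k)\in\mathbb T_0$, and let $f$ be a correction. Since $f(\mathbf a_k)\le f(\mathbf a_j)$, one of $(j,s)$ and $(s,k)$ is defective. Neither belongs to $\mathbb D$. This gives $E\ge\tau_0$, by the argument of [1].

For the upper estimate, Lemmas 1–4 and (3.2) give

$$E\le c(\sigma)\le d(\sigma)\le\rho(\sigma)\le\rho(\sigma_0)\le2\nu^*.\qquad ∎$$

**Corollary 1.** *Let the labels be pairwise distinct. An optimal correction has at most as many defective pairs of the third kind as of the second kind. The same is true of $f_\sigma$ for each $\sigma$ in Theorem 1.*

**Proof.** The defective pairs of the second kind cover $\mathbb T$, so there are at least $\nu^*$ of them. The two kinds together contain at most $2\nu^*$ pairs. ∎

**Corollary 2.** *Let the labels be pairwise distinct. Then $\nu\le E\le\frac52\nu$. If $p=2$, then $\nu\le E\le2\nu$.*

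**Proof.** Form a graph on the free pairs by joining $(j,s)$ to $(s,k)$ for each $(j,s,k)\in\mathbb T$. Its matching number is $\nu$, and its fractional matching number is $\nu^*$.

The graph has no triangles. Indeed, after three pairs are sorted by the labels of their first indices, a triangle would require the second index of the first pair to begin both other pairs, which could not then be adjacent.

Every graph has a maximum fractional matching consisting of vertex-disjoint edges of weight 1 and odd cycles with edge weights $1/2$ [11]. Here the cycles have length at least 5, so $\nu^*\le\frac54\nu$.

For $p=2$, one operator strictly increases and the other strictly decreases on each free pair. An operator that increases on $(j,s)$ decreases on $(s,k)$, because $\mathbf a_k\le\mathbf a_j$. The graph is therefore bipartite, and $\nu^*=\nu$. ∎

The first weight function proposed in [1] assigns to $(j,k)\in\mathbb D$ one more than the number of defective triples $(j,s,k)$. Its total is $|\mathbb D|+|\mathbb T|$. We show that this heuristic estimate is a true upper bound on $Q^*$, although it counts no pairs of the third kind.

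**Theorem 2.** *For arbitrary labels, $E\le|\mathbb T|$. Equality is attained for every value of $|\mathbb T|$.*

**Proof.** Given $\sigma$, define a tournament by $u\to v$ if $u\triangleleft v$, or if $u\parallel v$ and $u<_\sigma v$. A cyclic triangle contains exactly one arc of the first type, so the cyclic triangles correspond to $\mathbb T(\sigma)$. If $n_v$ denotes the outdegree of $v$, counting transitive triangles gives

$$|\mathbb T(\sigma)|=\binom q3-\sum_v\binom{n_v}2.$$

Let $(j,k)$ be an inner violation, let $M$ be the set of indices between $j$ and $k$, and put $m=|M|$. We can move $k$ immediately before $j$, or move $j$ immediately after $k$. Either move removes one violation and changes the order of $m$ incomparable pairs. The respective decreases in $|\mathbb T(\sigma)|$ are

$$\Delta_1=mn_k+\frac{m(m-1)}2-\sum_{s\in M}(n_s-1),\qquad \Delta_2=-mn_j+\frac{m(m+1)}2+\sum_{s\in M}n_s.$$

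If $j\to v$ and $v\notin M$, then $k\to v$. This is clear when $j\triangleleft v$. Otherwise $v$ comes after $k$, and $v\triangleleft k$ is excluded by $v\parallel j$. Since also $k\to j$, we have $n_k\ge n_j-m+1$. Hence

$$\Delta_1+\Delta_2=m(n_k-n_j)+m^2+m\ge2m.$$

Thus one of the moves decreases $|\mathbb T(\sigma)|$ by at least $m$. Starting from $\sigma_0$ and always making such a move, we reach a compatible $\sigma$ with $d(\sigma)\le|\mathbb T(\sigma_0)|\le|\mathbb T|$.

For equality, take $y_k=k$ and let $q\triangleleft1$ be the only comparability. Then $|\mathbb T|=\tau_0=q-2$. ∎

## 4. SHARPNESS OF THE FACTOR 2

We use a sparse random graph order (cf. [12]). Expansion was used to obtain gaps for scheduling relaxations in [13].

**Theorem 3.** *For every $\varepsilon>0$, there exist $p$ and a sample with pairwise distinct labels such that $E>(2-\varepsilon)\tau$. In particular, $E>(2-\varepsilon)\nu^*$ for this sample.*

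**Proof.** Fix an integer $m\ge2$, put $\lambda=2m^6$, and let $q$ be a large multiple of $2m^3$. Join each two indices independently with probability $\lambda/q$. Set $y_k=k$, and let $k\triangleleft j$ if an increasing path leads from $j$ to $k$. Every comparable pair then belongs to $\mathbb D$.

The expected number of increasing paths is at most

$$\sum_{t\ge1}\binom q{t+1}(\lambda/q)^t\le qe^\lambda.$$

The probability that some two disjoint sets of size $q/m^3$ have no edge between them is at most $4^qe^{-2q}$, which tends to zero. Thus, for large $q$, we can fix a graph for which $|\mathbb D|\le2qe^\lambda$ and every two such sets are joined by an edge.

Let $\sigma$ be compatible. Divide $\mathbb N$ into $m$ equal intervals by label, and also into $m$ equal intervals by position in $\sigma$. Their intersections form $m^2$ cells. Cells with fewer than $q/m^3$ indices contain at most $q/m$ indices in all, so at most $q^2/m$ pairs meet these cells. At most $q^2/m$ further pairs lie in a common interval of one of the two divisions.

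No other pair can satisfy both $j<k$ and $j<_\sigma k$. Otherwise there would be two cells, each of size at least $q/m^3$, such that the first precedes the second both in label and in position. An edge between them would give a violation. By Lemma 1,

$$E\ge\binom q2-\frac{2q^2}m-2qe^\lambda.\tag{4.1}$$

On the other hand, divide $\mathbb N$ into its lower and upper halves. If $j<s<k$, then $s$ lies in the same half as $j$ or as $k$. The pairs within the halves therefore cover $\mathbb T$, and $\tau\le q^2/4$. It remains to choose first $m$ and then $q$ sufficiently large. ∎

The full relaxation used in [4] does no better on these samples. Its variables $\delta_{uv}\ge0$ satisfy $\delta_{uv}+\delta_{vu}=1$ and $\delta_{uv}+\delta_{vw}+\delta_{wu}\ge1$, with $\delta_{uv}=1$ for $u\triangleleft v$. Giving all incomparable pairs the value $1/2$ is feasible and costs at most $|\mathbb D|+q^2/4$. Thus, for distinct labels, the relaxation by triples and the full relaxation have the same worst-case gap.

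The number $p$ is not bounded in Theorem 3. For fixed $p\ge2$, Example 1 and (3.4) place the best constant between $7/6$ and 2, and we have not determined it. We also do not know whether $5/2$ can be replaced by 2 in Corollary 2 for $p\ge3$.

## 5. THE CASE OF COINCIDING LABELS

When labels coincide, neither family of triples gives a two-sided estimate. For labels $(0,0,1)$ with the single comparability $3\triangleleft1$, we have $\nu^*=1$ and $E=0$. For labels $(0,0,1,1)$ with comparabilities $3\triangleleft1$ and $4\triangleleft2$, we have $\mathbb T_0=\varnothing$ and $E=1$. Obstructions on four indices remove this difficulty.

**Definition 3.** Free pairs $(j,s)$ and $(j',k)$ *conflict* if $k\trianglelefteq j$ and $s\trianglelefteq j'$. Let $\mu^*$ be the fractional matching number of the graph of conflicts on the free pairs.

These are the alternating cycles of two pairs from [5]. The case $s=j'$ is a strongly defective triple. The following theorem is known for two label values [6, 7]. Its proof adapts the pivoting method of [4, 9] and uses no constraints on three pairs.

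**Theorem 4.** *For arbitrary labels, $\mu^*\le E\le2\mu^*$. The factor 2 cannot be lowered when $p$ is unrestricted.*

**Proof.** If neither of two conflicting pairs were defective for $f$, we would have

$$f(\mathbf a_j)<f(\mathbf a_s)\le f(\mathbf a_{j'})<f(\mathbf a_k)\le f(\mathbf a_j).$$

This proves the lower estimate. Sharpness follows from (4.1), since $\mu^*\le q^2/4$.

For the upper estimate, we use duality and the half-integrality of fractional vertex covers [11]. They give numbers $\xi_{js}\in\{0,\frac12,1\}$ on the free pairs, with total $\mu^*$, whose sum on any two conflicting pairs is at least 1.

Write $u\Rightarrow v$ if $u\triangleleft v$, or if $u\trianglelefteq j$ and $s\trianglelefteq v$ for a free pair $(j,s)$ with $\xi_{js}=0$. This relation is irreflexive and has the following properties.

(a) If $u'\trianglelefteq u\Rightarrow v\trianglelefteq v'$, then $u'\Rightarrow v'$.

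(b) The relations $u\Rightarrow v$ and $v\Rightarrow u$ cannot both hold. If either came from $\triangleleft$, (a) would contradict irreflexivity. Otherwise two pairs of weight zero would conflict.

(c) For a free pair $(u,v)$, we have $\xi_{uv}\ge\frac12$ unless $u\Rightarrow v$. If $v\Rightarrow u$, then $\xi_{uv}=1$, because $(u,v)$ conflicts with a pair of weight zero.

Arrange the indices recursively. Choose a pivot $s$ uniformly from the current set. Put $u$ to its left if $u\Rightarrow s$ and to its right if $s\Rightarrow u$. Toss one fair coin and send *all* remaining indices to the side it selects. Repeat on each side. By (a), the resulting arrangement $\sigma$ is compatible.

Give a free pair the charge $1-2\xi$ if it is reversed and $-2\xi$ otherwise. Other pairs have charge zero. The total charge is $c(\sigma)-2\mu^*$. It suffices to prove that the pairs whose order is decided in one recursive call have nonpositive expected charge.

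By (c), a pair containing the pivot has nonpositive charge. Group the other contributions by the three-element set formed by the pivot and the separated pair. We show that each such set has nonpositive total expected charge, summed over its three choices of pivot.

A positive charge requires a pivot $s$ to send $v$ left and $u$ right, where $u\Rightarrow v$. Then neither $u\Rightarrow s$ nor $s\Rightarrow v$ holds. The indices $u$ and $v$ are not both placed by the coin, so $v\Rightarrow s$ or $s\Rightarrow u$. Consequently, we need only consider sets with

$$w_1\Rightarrow w_2\Rightarrow w_3,\qquad w_1\not\Rightarrow w_3.$$

By (a) and (b), these three indices are pairwise incomparable. By (c), placing the ends of one of their arrows in the opposite order gives charge at most 1 if the label increases along the arrow, 0 if it is constant, and $-2$ if it decreases.

*Case 1:* $w_3\Rightarrow w_1$. Each pivot places the other two indices against their arrow. Either all three labels are equal, or the label decreases along some arrow. The total is at most zero in both situations.

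*Case 2:* $w_3\not\Rightarrow w_1$. Each of the pivots $w_1,w_3$ separates the other two indices with probability $1/2$, placing them against their arrow. The pivot $w_2$ puts $w_1$ before $w_3$. By (c), this has charge at most zero, and at most $-1$ if $y_{w_1}<y_{w_3}$.

If the label decreases along an arrow, the total is at most $(1-2)/2$. If all labels are equal, it is zero. Otherwise $y_{w_1}<y_{w_3}$, and the total is at most $\frac12+\frac12-1=0$.

Summing over the recursive calls shows that the expectation of $c(\sigma)$ is at most $2\mu^*$. Lemma 1 completes the proof. ∎

## 6. CONSTRUCTION OF A CORRECTION

The matrices of Section 3 are needed only for the proof. A correction satisfying Theorem 1 can be found without computing a packing. Sorting by interchanges is a classical procedure; the new assertion is its guarantee in terms of triples.

**Step 1.** Sort the indices by label, resolving ties by the lexicographic order of the vectors $\mathbf a_k$. This gives $\sigma_0$.

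**Step 2.** For $t=2,\dots,q$, let $k$ be the index in position $t$ and examine the positions $i=t-1,\dots,1$ in turn. If the index $j$ in position $i$ satisfies $k\triangleleft j$, interchange $j$ and $k$.

**Step 3.** For the resulting arrangement $\sigma$, take the mapping $f_\sigma$.

**Theorem 5.** *For arbitrary labels, Steps 1–3 require $O(pq^2)$ operations and give a monotone correction with $Q(f_\sigma)\le|\mathbb D|+2\nu^*$.*

**Proof.** Suppose that the first $t-1$ positions contain no violations. We claim that, when position $i$ is examined, every violation within the first $t$ positions has the form $(j,k)$ with $j$ in a position at most $i$.

This holds for $i=t-1$. If the index in position $i$ forms a violation with $k$, that violation is inner by Lemma 2. The interchange removes it, creates no other violation, and leaves the earlier positions unchanged. The claim therefore persists, and the first $t$ positions are free of violations at the end of the pass.

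Thus Step 2 uses only interchanges of inner violations and ends with a compatible arrangement. The estimate follows from Theorem 1 and Lemma 1. Step 2 makes $\binom q2$ comparisons of $p$-dimensional vectors, which dominates the cost of the other steps. ∎
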